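# RESETS NEED NOT ADD UP: SHARP THRESHOLDS FOR ADAMW UNDER RANDOM FIRST-MOMENT LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

REBUILD_M resumes AdamW from its second moment and restarts the first at zero. Gao et al. (2026) prove that it minimizes worst-case cumulative absolute update error after one fault. We determine the optimal order of *trajectory* error when faults occur independently with probability $p$ before each of $H$ updates. The data are fixed independently of the faults. Recovery rules may retain gradient magnitudes across a fault, but may not retain signs or use the weights as storage.

Under common gradients, with $\epsilon=0$, no weight decay and $q=\beta_1^2/\beta_2<1$, REBUILD_M has error $\Theta(pH)$ in learning-rate units once $pH\ge1$. The minimax error is $\Theta(\sqrt{pH})$ for $p\le1-q$, attained by replacing $\beta_1$ with $\beta_1/(1-p)$ in the decay term. For fixed $p>1-q$, it is $\Theta((H/\log H)^\gamma)$, where $\gamma=1-\log\sqrt q/\log(1-p)$. Rules with bounded updates have an earlier threshold, $p=1-\sqrt q$, beyond which their error is linear. We also obtain matching bounds at every $p\in(0,1)$ when each branch follows its own bounded Lipschitz gradients, with fixed $\epsilon>0$, for order $1/\eta$ updates at learning rate $\eta$.

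## 1 INTRODUCTION

A long training run is usually recovered more than once. A checkpoint that omits AdamW's first moment $m$ is one third smaller, but each recovery then discards gradients that have not finished acting on the weights.

A constant gradient illustrates the cost. At $\beta_1=0.9$, an isolated reset loses about nine updates' worth of displacement, so a thousand resets lose about nine thousand. If the fault times are random, a slightly longer momentum memory can restore this displacement on average. The remaining fluctuation is roughly three hundred updates. For general gradients, compensation is harder, because a gradient's eventual weight depends on second moments that do not yet exist. This leads to two questions: *can repeated recovery errors be made to cancel for every gradient sequence, and at what fault rate does that become impossible?*

Gao et al. (2026) introduce *history coverage*, the control of the first moment by a second moment containing the same gradients. They analyze a single deletion of $m$ and test repeated deletions experimentally. We show that coverage also governs the repeated problem. Their condition $\beta_1^2<\beta_2$ acquires a survival factor: in the common-gradient model, square-root error is attainable exactly when $\beta_1^2\le(1-p)\beta_2$.

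For rules that carry no sign information across independent random faults, the contributions are:

- **An improvement at the same payload.** Rescaling the surviving momentum reduces worst-case trajectory error from order $pH$ to $\sqrt{pH}$ at low fault rates. A fault counter suffices when $p$ is small and unknown (Section 3).
- **Two sharp thresholds.** Under common gradients with $\epsilon=0$, we find the minimax order at every fault rate, including its logarithmic factor, and the exact threshold for bounded updates (Section 3).
- **Matching bounds for natural continuation.** With fixed $\epsilon>0$ and bounded Lipschitz gradients, the threshold is $1-\beta_1^2$. We determine the minimax order below, at and above it (Section 4).

## 2 Repeated Recovery without the First Moment

**The reference run.** Fix $0<\beta_1<\sqrt{\beta_2}<1$, and put $q=\beta_1^2/\beta_2$, $\rho=\sqrt q$ and $a=1-\beta_2$. Each coordinate starts from $m_0=0$ and a fixed $v_0>0$, at clock $t\ge0$. The uninterrupted run, FULL, is AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019):

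$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,& v_k&=\beta_2v_{k-1}+ag_k^2,\\
f_k&=\frac{b_km_k}{\sqrt{v_k}+e_k},&\theta_k^F&=(1-\eta\lambda)\theta^F_{k-1}-\eta f_k.
\end{aligned}\tag{1}
$$

The clock corrections are

$$
b_k=\frac{\sqrt{1-\beta_2^{t+k}}}{1-\beta_1^{t+k}}\in\Big[\sqrt a,\frac1{1-\beta_1}\Big],\qquad e_k=\epsilon\sqrt{1-\beta_2^{t+k}}\in[\epsilon\sqrt a,\epsilon].
$$

Write $f_k=\sum_{j=1}^kc_{jk}$. Since $v_k\ge a\sum_{j\le k}\beta_2^{k-j}g_j^2$, coverage takes the form

$$
c_{jk}=\frac{(1-\beta_1)b_k\beta_1^{k-j}g_j}{\sqrt{v_k}+e_k},\qquad
\sum_{j\le k}\frac{c_{jk}^2}{q^{k-j}}\le\frac1a,\qquad |c_{jk}|\le\frac{\rho^{k-j}}{\sqrt a}.\tag{2}
$$

**Faults.** Set $\xi_k=0$ if a fault occurs immediately before update $k$, and $\xi_k=1$ otherwise. Unless stated otherwise, these variables are independent, with fault probability $p\in(0,1)$ and survival probability $r=1-p$. A fault causes no rollback. The indices of the gradients received since the last fault are

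$$
I_k=\{1\le j\le k:\xi_{j+1}=\dots=\xi_k=1\}.
$$

**Recovery rules.** A rule $D$ replaces $f_k$ in Equation 1 by an output $d_k$. It knows the hyperparameters, $v_0$, the clock, $H$ and $p$. Its output may depend on:

- the signed gradients $g_j$ for $j\in I_k$;
- all magnitudes $|g_1|,\dots,|g_k|$, and hence every second moment so far;
- the entire fault pattern and an independent random seed.

This class includes rewarming, restarting the bias correction, and flushing momentum into the weights just before a fault. The lower bounds hold for the whole class. The constructions need no advance notice of faults and retain only $v$ and scalar metadata.

A rule cannot read the weights. Some such restriction is needed in exact arithmetic, where their low-order digits could store $m$.

**Error.** In the scalar common-gradient model, $\lambda=0$ and both branches receive the same deterministic sequence $g$. Define

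$$
\mathcal E_H(D)=\sup_{g\in\mathbb R^H}\bigg(\mathbb E\max_{h\le H}\Big|\sum_{k\le h}(d_k-f_k)\Big|^2\bigg)^{1/2},\qquad
\mathfrak R_H(p)=\inf_D\mathcal E_H(D).\tag{3}
$$

The expectation is over the faults and the seed. Thus $\eta\mathcal E_H$ is the worst-case root-mean-square of the largest parameter gap from FULL.

Throughout, $H\ge2$. Constants $c,C>0$ may depend on $\beta_1,\beta_2,v_0,\epsilon$ and on quantities declared fixed, but not on $H$ or $t$. The symbol $\asymp$ denotes upper and lower bounds with such constants.

## 3 History Coverage and Fault-Rate Thresholds

**Compensating for deletion.** A gradient survives $n$ further updates with probability $r^n$. The rule **BOOST_M** divides its weight by that probability:

$$
\widetilde m_k=\frac{\beta_1}{r}\,\xi_k\widetilde m_{k-1}+(1-\beta_1)g_k,\qquad
d_k=\frac{b_k\widetilde m_k}{\sqrt{v_k}+e_k}.\tag{4}
$$

REBUILD_M is the same recurrence without the factor $1/r$.

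**Proposition 1 (minimax repeated recovery).** *Consider common gradients with $\epsilon=0$.*

*(a) Uniformly over $0<p\le1-q$, we have $\mathfrak R_H(p)\asymp\sqrt{pH}$. BOOST_M attains this order.*

*(b) For fixed $p>1-q$, as $H\to\infty$,*

$$
\mathfrak R_H(p)\asymp\Big(\frac H{\log H}\Big)^{\gamma},\qquad \gamma=1-\frac{\log\rho}{\log(1-p)}\in\Big(\frac12,1\Big).\tag{5}
$$

*(c) Uniformly over $pH\ge1$, REBUILD_M has error $\Theta(pH)$.*

*All lower bounds hold at the endpoint $h=H$ with $|g_k|\le1$.*

**Why the threshold appears.** Place a gradient $\pm1$, then zeros, and $n$ steps later either another zero or a unit spike. The spike reduces the remaining influence of the first gradient by order $\rho^n$. FULL therefore responds to the correlation between the early sign and the late magnitude.

A recovery rule sees both only if all $n$ intervening boundaries are free of faults. With about $H/n$ such blocks and $r^n$ a small multiple of $n/H$, it probably never sees both. The hidden correlation still moves FULL by order $(H/n)\rho^n$, which is Equation 5. Appendix B proves this for all rules.

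To match that bound, we apply each gradient's projected total displacement immediately. We then use survival weights only on the corrections caused by later denominator changes. These corrections telescope, which supplies the logarithmic factor (Appendix A.2).

**Bounded updates and unknown rates.** Inverse survival weights can produce large updates after a long stretch without faults. Beyond a second threshold, large updates are unavoidable.

**Proposition 2 (bounded updates).** *Consider common gradients with $\epsilon=0$.*

*(a) Fix $p\le1-\rho$. Some rule has $|d_k|\le C$ and error $O(\sqrt H)$.*

*(b) Fix $p>1-\rho$ and $M<\infty$. Every rule with $|d_k|\le M$ has error $\Omega(H)$ as $H\to\infty$.*

*(c) Fix $0<p_0<1-\rho$, and let $N_k=\sum_{i\le k}(1-\xi_i)$. Replace $r$ in Equation 4 by*

$$
r_k=1-\min\{N_{k-1}/k,\;p_0\}.
$$

*The resulting rule has $|d_k|\le C$ and error $O(\sqrt{pH})$, uniformly over $p\le p_0$.*

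The rule in (c) is ordinary AdamW until the first fault and adds one integer to the checkpoint. Table 1 summarizes the thresholds.

Table 1: Minimax order for fixed $p$, common gradients and $\epsilon=0$. The numerical ranges use $(\beta_1,\beta_2)=(0.9,0.95)$ and are rounded.

| Fault probability | Numerical range | All rules | Bounded updates | REBUILD_M |
|---|---|---|---|---|
| $p\le1-\sqrt q$ | up to 0.077 | $\sqrt H$ | $\sqrt H$ | $H$ |
| $1-\sqrt q<p\le1-q$ | 0.077 to 0.147 | $\sqrt H$ | $H$ | $H$ |
| $p>1-q$ | above 0.147 | $(H/\log H)^\gamma$ | $H$ | $H$ |

**Where REBUILD_M cannot be improved.** The gain requires both random fault times and an error measure that permits cancellation.

**Proposition 3 (limits of cancellation).** *Consider common gradients with any fixed $\epsilon\ge0$.*

*(a) For a deterministic pattern with $N$ faults before updates $2,\dots,H$, the minimax error in Equation 3 is $\Theta(N)$.*

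*(b) For random faults, the minimax value of $\mathbb E\sum_{k\le H}|d_k-f_k|$ is $\Theta(pH)$.*

*REBUILD_M attains both orders.*

Part (b) uses the cumulative absolute error of Gao et al. (2026). Their optimality result therefore extends, up to constants, to repeated faults in that measure. Their single-fault optimality for endpoint parameter error does not extend to random repeated faults.

## 4 From Common Gradients to Natural Continuation

Now let each branch evaluate $g_k=G_k(\theta_{k-1})$ at its own parameters, starting from the same $\theta_0$. The batch gradient maps $G_k$ are fixed independently of the faults. The dimension is arbitrary, and $\|\cdot\|$ denotes the root-mean-square over coordinates.

Fix $\epsilon>0$, $\lambda\ge0$, $T>0$ and $L\ge0$, and put $H=\lfloor T/\eta\rfloor$. Assume that every $G_k$ is $L$-Lipschitz and has entries in $[-1,1]$. No convexity is required. Define

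$$
\mathfrak N_\eta(p)=\inf_D\sup_{(G_k)}\Big(\mathbb E\max_{h\le H}\|\theta_h^D-\theta_h^F\|^2\Big)^{1/2}.
$$

**Proposition 4 (natural continuation).** *Under these assumptions, for fixed $p$ and $\eta\to0$,*

$$
\mathfrak N_\eta(p)\asymp
\begin{cases}
\sqrt{p\eta},&p<1-\beta_1^2,\\
\sqrt{\eta\log(1/\eta)},&p=1-\beta_1^2,\\
\eta^{\log\beta_1/\log(1-p)},&p>1-\beta_1^2.
\end{cases}\tag{6}
$$

*The constants do not depend on the dimension. BOOST_M attains the first order, which holds uniformly over $p\le p_0$ for any fixed $p_0<1-\beta_1^2$. REBUILD_M has worst-case error $\Omega(p)$ for all sufficiently small $\eta$.*

The upper bounds transfer to any Lipschitz validation loss. The lower bounds hold already for linear training losses and one fixed linear validation loss.

The threshold differs from Proposition 1 because fixed $\epsilon>0$ stops the denominator from shrinking indefinitely. A bounded gradient's influence then decays as $\beta_1^n$ rather than $\rho^n$. At the critical rate, each of order $\log H$ lags contributes the same order of unavoidable variance. Appendix C gives the proof. Its upper-bound constants come from Grönwall's inequality and can be large when $\epsilon$ is small.

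## 5 Related Work

**Optimizer history and recovery.** The closest work is Gao et al. (2026), from which we take coverage, REBUILD_M, and the distinction between common gradients and natural continuation. They prove an $O(\eta)$ loss bound for one deletion under local regularity conditions. Proposition 4 treats order $1/\eta$ deletions under global conditions. Lin & Sun (2026) measure the lag caused by lost optimizer shards and compute the nine-update cost of a reset under a steady-moment approximation. A. Zhang et al. (2026) certify the first update after restoring compressed moments. SPAM resets moments deliberately (Huang et al., 2025). To our knowledge, no earlier work gives minimax rates or fault-rate thresholds for repeated moment loss.

**Survival weighting and lower bounds.** Inverse-probability weighting is classical (Horvitz & Thompson, 1952). Tallec & Ollivier (2017) use the compensation in Equation 4 to unbias randomly truncated backpropagation. Rhee & Glynn (2015) and Beatson & Adams (2019) analyze randomized truncation, including single-term estimators like the one used for Proposition 2(a). Moving pending momentum into the parameters is also a standard analytical device; see K. Zhang et al. (2026, Lemma D.5) for an Adam version. What is new here is the sharp analysis of these tools under coverage, together with lower bounds that also apply to biased rules. A related transition from a parametric rate to a continuously varying exponent occurs in lossy population recovery (Polyanskiy et al., 2017).

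## 6 Conclusion

Under independent random faults, REBUILD_M is polynomially worse than the best rule in worst-case trajectory error. At low fault rates, a scalar change to the momentum decay attains the optimal order with the same checkpoint tensors. At high rates, faults separate gradient signs from the later magnitudes that determine their weight, and no rule in our class retains square-root error.

These results measure fidelity to FULL, and they do not say that a deviation must increase the loss. The hard sequences correlate signs with later magnitudes, so the thresholds are not claimed for independent minibatches. At standard decay rates, hardware faults fall in the low-rate regime. The high-rate regimes are relevant when momentum is discarded deliberately. We report no experiments.

## A Recovery Constructions

### A.1 Survival weighting below the threshold

For $0\le j\le k\le H$, put $Y_{jk}=\prod_{i=j+1}^k(\xi_i/r)$. Then $\mathbb EY_{jk}=1$. For $j\ge1$, this weight vanishes unless $j\in I_k$.

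**Lemma 1 (maximal survival bound).** *Let $0<s\le r$. For deterministic coefficients $w_{jk}$, $0\le j<k\le H$, set $Z_h=\sum_{j<k\le h}w_{jk}(Y_{jk}-1)$. Then*

$$
\mathbb E\max_{h\le H}Z_h^2\le C_s\,p\sum_{j<k}w_{jk}^2s^{-(k-j)},
$$

*where $C_s$ depends only on $s$.*

*Proof.* Define

$$
B_h=\sum_{j\le h<k}w_{jk}Y_{jh},\qquad \overline B_h=\sum_{j\le h<k}w_{jk}.
$$

Telescoping $Y_{ji}-Y_{j,i-1}$ separately for each pair $(j,k)$ gives

$$
Z_h+B_h-\overline B_h=\sum_{i=1}^h\Big(\frac{\xi_i}r-1\Big)B_{i-1}.\tag{7}
$$

The right side is a martingale.

For $j,j'\le h$ and $n=h-\max(j,j')$, we have $\mathbb E[Y_{jh}Y_{j'h}]=r^{-n}\le s^{-n}$. Convexity of $(1-p)^{-n}-1$ on $[0,1-s]$ also gives

$$
0\le\operatorname{Cov}(Y_{jh},Y_{j'h})=r^{-n}-1\le\frac p{1-s}s^{-n}.
$$

Put

$$
\alpha_{jh}=s^{-(h-j)/2}\sum_{k>h}|w_{jk}|,\qquad Q_h=\sum_{j,j'\le h}\alpha_{jh}\alpha_{j'h}s^{|j-j'|/2}.
$$

The preceding bounds imply $\mathbb EB_h^2\le Q_h$ and $\operatorname{Var}B_h\le pQ_h/(1-s)$. Moreover,

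$$
\alpha_{jh}=\sum_{k>h}\big(|w_{jk}|s^{-(k-j)/2}\big)s^{(k-h)/2}.
$$

Apply Young's convolution inequality first in $j$ and then in $h$:

$$
\sum_hQ_h\le\frac{1+\sqrt s}{1-\sqrt s}\sum_{j\le h}\alpha_{jh}^2
\le\frac{s(1+\sqrt s)}{(1-\sqrt s)^3}\sum_{j<k}w_{jk}^2s^{-(k-j)}.
$$

Finally, $\mathbb E(\xi_i/r-1)^2=p/r\le p/s$. Use Doob's $L^2$ inequality for the martingale in Equation 7, and bound $\max_h(B_h-\overline B_h)^2$ by the sum over $h$. This gives

$$
\mathbb E\max_hZ_h^2\le p\Big(\frac8s+\frac2{1-s}\Big)\sum_hQ_h.\qquad\square
$$

**Upper bound in Proposition 1(a).** BOOST_M outputs $d_k=\sum_{j\le k}c_{jk}Y_{jk}$. When $r\ge q$, apply Lemma 1 with $s=q$ and $w_{jk}=c_{jk}$, taking $w_{0k}=0$. Equation 2 bounds the squared error by $C_qpH/a$.

### A.2 The optimal rule above the threshold

Let $\epsilon=0$, and fix $r<q$.

**An exact decomposition.** Define

$$
x_j=g_j\beta_2^{-j/2},\qquad S_k=v_k\beta_2^{-k}=v_0+a\sum_{j\le k}x_j^2,\qquad P_k=\sum_{j\le k}\rho^{k-j}x_j.
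$$

Then $f_k=(1-\beta_1)b_kP_k/\sqrt{S_k}$. Also put

$$
\Delta_k=S_{k-1}^{-1/2}-S_k^{-1/2}\ge0,\qquad
\omega_k=(1-\beta_1)\sum_{i\ge0}b_{k+i}\rho^i,\qquad
U_k=\frac{\rho\,\omega_{k+1}P_k}{\sqrt{S_k}}.
$$

The quantity $U_k$ is FULL's remaining displacement if all later gradients vanish. We have $U_0=0$ and $|U_k|\le C$, because $\omega_k\le1/(1-\rho)$ and $|x_j|\le\sqrt{S_j/a}$.

The identities $\omega_k=(1-\beta_1)b_k+\rho\omega_{k+1}$ and $P_k=\rho P_{k-1}+x_k$ give

$$
f_k+U_k-U_{k-1}=\frac{\omega_kx_k}{\sqrt{S_k}}+\sum_{1\le j<k}w_{jk},\qquad
w_{jk}=-\omega_k\rho^{k-j}x_j\Delta_k.\tag{8}
$$

For a cutoff $J$, use the rule

$$
d_k=\frac{\omega_kx_k}{\sqrt{S_k}}+\sum_{j\ge1:\ 1\le k-j\le J}w_{jk}Y_{jk}.\tag{9}
$$

It needs only $v_{k-1}$, $v_k$ and at most $J+1$ gradients from $I_k$.

**The corrections telescope.** Fix a lag $n$ and put $y_k=\sqrt{S_{k-n}}\,\Delta_k$ for $k>n$. On a window $in<k\le(i+1)n$, with $i\ge1$, monotonicity of $S$ gives

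$$
\sum_ky_k\le\sqrt{S_{in}}\sum_k\Delta_k\le1.
$$

At most $H/n$ such windows meet $(n,H]$. Since $0\le y_k\le1$ and $|w_{k-n,k}|\le C\rho^ny_k$, it follows that

$$
\sum_k|w_{k-n,k}|\le\frac{CH\rho^n}n,\qquad \sum_kw_{k-n,k}^2\le\frac{CHq^n}n.\tag{10}
$$

**Upper bound in Proposition 1(b).** By Equations 8 and 9, the cumulative error consists of $U_h$, the omitted lags $n>J$, and a sum to which Lemma 1 applies with $s=r$. Since $q/r>1$, Equation 10 yields

$$
\mathcal E_H\le C\bigg[1+\frac HJ\rho^J+\Big(\frac HJ\Big)^{1/2}\Big(\frac qr\Big)^{J/2}\bigg].
$$

Let $\Lambda=H/\log H$ and $J=\lceil\log\Lambda/\log(1/r)\rceil$. Then $H/J\asymp\Lambda$, $r^J\asymp\Lambda^{-1}$ and $\rho^J\asymp\Lambda^{\gamma-1}$. Both nonconstant terms have order $\Lambda^\gamma$.

### A.3 Bounded updates and unknown rates

**Proof of Proposition 2(a).** Use only the first gradient after the latest fault:

$$
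d_k=\frac1p\sum_{j=1}^kc_{jk}(1-\xi_j)Y_{jk}.
$$

At most one term is nonzero. If $r\ge\rho$, Equation 2 therefore gives $|d_k|\le1/(p\sqrt a)$. Also,

$$
\frac{(1-\xi_j)Y_{jk}}p-1=\frac{(Y_{jk}-1)-r(Y_{j-1,k}-1)}p.
$$

Two applications of Lemma 1 with $s=q$ give error $O(\sqrt H)$ for fixed $p$.

**Proof of Proposition 2(c).** Redefine $Y_{jk}=\prod_{i=j+1}^k(\xi_i/r_i)$ and take $w_{jk}=c_{jk}$. The algebraic identity in Equation 7 still holds, with $r_i$ in place of $r$. Since $r_i\ge1-p_0>\rho$, Equation 2 and geometric summation bound $|d_k|$, $|B_h|$ and $|\overline B_h|$ by a constant.

Split

$$
\frac{\xi_i}{r_i}-1=\frac{\xi_i-r}{r_i}+\frac{r-r_i}{r_i}.
$$

Both $r_i$ and $B_{i-1}$ depend only on earlier faults. The first term thus produces a martingale whose maximum has $L^2$ norm $O(\sqrt{pH})$. For the second, clipping at $p_0\ge p$ cannot increase the estimation error, so

$$
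\mathbb E(r-r_i)^2\le\frac{(i-1)p(1-p)+p^2}{i^2}\le\frac pi.
$$

Its contribution has $L^2$ norm at most $C\sum_{i\le H}\sqrt{p/i}=O(\sqrt{pH})$.

Finally, $\max_h|B_h-\overline B_h|$ is bounded, and it vanishes unless a fault occurs. That event has probability at most $pH$, so this term is also $O(\sqrt{pH})$ in $L^2$. $\square$

### A.4 The error of REBUILD_M

REBUILD_M omits $c_{jk}$ exactly when a fault separates $j$ from $k$. If $N$ faults occur before updates $2,\dots,H$, Equation 2 gives

$$
\sum_k|d_k-f_k|\le\sum_{i\ge2:\,\xi_i=0}\ \sum_{j<i\le k}|c_{jk}|\le CN.
$$

This proves the upper bounds in Proposition 3. Since $(\mathbb EN^2)^{1/2}\le pH+\sqrt{pH}$, it also proves the upper bound in Proposition 1(c).

For the matching lower bound, take $g_k\equiv1$ and any fixed $\epsilon\ge0$. Then $f_k-d_k\ge0$ for every $k$. If $k\ge2$ and $\xi_k=0$, then $f_k-d_k\ge c_{k-1,k}\ge c$. The expected endpoint error is therefore at least $cp(H-1)$.

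## B Recovery Information and Lower Bounds

Fix a rule with finite error $R=\mathcal E_H(D)$. Write

$$
F=\sum_{k\le H}f_k,\qquad X=\sum_{k\le H}d_k-F.
$$

For any random gradient sequence independent of the faults and seed, $\mathbb EX^2\le R^2$. This endpoint inequality is the only property of $R$ used below.

### B.1 Correlating signs with later magnitudes

**The gradient laws.** A *layout* consists of functions $\mu_k:\{\pm1\}\to[0,1]$ with $\mu_k(+1)\le\mu_k(-1)$. Set $g_k=\sigma_k\mu_k(z_k)$, where $\sigma,z\in\{\pm1\}^H$.

Let $\mathbb P_0$ be the uniform law on $(\sigma,z)$. For a lag $n\ge1$ and $\tau\in[-1,1]$, define

$$
\frac{d\mathbb P_{n,\tau}}{d\mathbb P_0}=\prod_{j\le H-n}(1+\tau\sigma_jz_{j+n}).\tag{11}
$$

Under this law, $z$ is uniform. Given $z$, the $\sigma_j$ are independent, with mean $\tau z_{j+n}$ for $j\le H-n$ and mean zero otherwise. The symbols $\mathbb E_0$ and $\mathbb E_{n,\tau}$ average over $(\sigma,z)$ only. From here on, $\mathbb E$ averages over the faults and seed.

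**FULL's response.** We have $F=\sum_j\sigma_jW_j(z)$, where

$$
W_j(z)=\mu_j(z_j)\sum_{k=j}^H\frac{(1-\beta_1)b_k\beta_1^{k-j}}{\sqrt{v_k}+e_k}.
$$

For $j<k$, put $\kappa_{jk}=\mathbb E_0[z_kW_j]$, and let $K_n=\sum_{j\le H-n}\kappa_{j,j+n}$. Then

$$
\mathbb E_0[\sigma_jz_kF]=\kappa_{jk},\qquad \mathbb E_{n,\tau}F=\tau K_n.\tag{12}
$$

Changing $z_k$ from $+1$ to $-1$ leaves $\mu_j(z_j)$ unchanged and weakly decreases every term of $W_j$. Hence $\kappa_{jk}$ is nonnegative and is at least half the mean decrease of the term indexed by $k$. All second moments are at most $V=\max(1,v_0)$.

Call a pair $(j,j+n)$ *active* if $\mu_j$ is not identically zero and $\mu_{j+n}$ is nonconstant. We use two layouts.

**The dense layout, for fixed $\epsilon\ge0$.** Take $\mu_k(+1)=1/2$ and $\mu_k(-1)=1$ for every $k$. All pairs are active. Flipping $z_k$ decreases the reciprocal denominator at step $k$ by at least

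$$
\frac1{\sqrt{V+a/4}+\epsilon}-\frac1{\sqrt{V+a}+\epsilon}>0,
$$

because this gap decreases with both the inherited second moment and $e_k$. Consequently,

$$
\kappa_{j,j+n}\ge c\beta_1^n,\qquad K_n\ge c(H-n)\beta_1^n.\tag{13}
$$

**The sparse layout, for $\epsilon=0$.** Form $\lfloor H/(n+1)\rfloor$ consecutive blocks of length $n+1$. At the first position of each block, take $\mu\equiv1$. At the last, take $\mu(+1)=0$ and $\mu(-1)=1$. Take $\mu\equiv0$ everywhere else. The active pairs of lag $n$ are exactly the endpoint pairs of the blocks.

For a block starting at $j$, the value $v_{j+n}$ is either $y$ or $y+a$, where $y=\beta_2^nv_j\le V\beta_2^n$. Therefore

$$
y^{-1/2}-(y+a)^{-1/2}\ge(V\beta_2^n)^{-1/2}\big(1-(1+a/V)^{-1/2}\big).
$$

This gives, with $c$ independent of $n$,

$$
K_n\ge c\Big\lfloor\frac H{n+1}\Big\rfloor\rho^n.\tag{14}
$$

### B.2 What a rule can observe

Call $(j,j+n)$ *intact* if $j\in I_{j+n}$, and *cut* otherwise. It is intact with probability $r^n$. A cut pair is contained in no $I_k$.

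**Lemma 2 (visible pairs).** *Fix the faults and seed. For $\mathcal J\subseteq\{1,\dots,H-n\}$,*

$$
\mathbb E_0\Big[d_k\prod_{j\in\mathcal J}\sigma_jz_{j+n}\Big]=0
$$

*unless every pair $(j,j+n)$ with $j\in\mathcal J$ is active and contained in $I_k$. Consequently, $\mathbb E_{n,\tau}d_k$ is a polynomial in $\tau$ whose degree is at most the number of active lag-$n$ pairs in $I_k$.*

*Proof.* The output $d_k$ can depend on $\sigma_j$ only if $j\in I_k$ and $\mu_j\not\equiv0$. It can depend on $z_i$ only if $i\le k$ and $\mu_i$ is nonconstant. If some pair violates the stated condition, the product contains, exactly once, an independent uniform sign on which $d_k$ does not depend. Averaging over that sign gives zero. Expanding Equation 11 proves the second claim. $\square$

Write $\widehat X_{jk}=\mathbb E_0[\sigma_jz_kX]$. The functions $\sigma_jz_k$ are orthonormal under $\mathbb P_0$. Lemma 2, Equation 12 and Bessel's inequality give

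$$
\widehat X_{jk}=-\kappa_{jk}\ \text{ for cut pairs},\qquad \sum_{j<k}\mathbb E\widehat X_{jk}^2\le R^2.\tag{15}
$$

### B.3 Lower bounds in Propositions 1–3

**The square-root bound.** Use the dense layout. Each adjacent pair is cut with probability $p$, so Equations 13 and 15 give

$$
R^2\ge cp(H-1).\tag{16}
$$

This holds for every fixed $\epsilon\ge0$, uniformly in $p$. It completes Proposition 1(a).

**Above the threshold.** Suppose that the number of active lag-$n$ pairs, multiplied by $r^n$, is at most $1/2$. With probability at least $1/2$, all these pairs are cut. On that event, Lemma 2 and Equation 12 give

$$
\mathbb E_{n,1}|X|+\mathbb E_{n,-1}|X|\ge\mathbb E_{n,-1}X-\mathbb E_{n,1}X=2K_n.
$$

Averaging over the faults and seed yields

$$
R\ge K_n/2.\tag{17}
$$

Now fix $p$, use the sparse layout, and set $n=\lceil\log(A\Lambda)/\log(1/r)\rceil$, where $\Lambda=H/\log H$ and $A\ge1$. For large $H$, there are at most $C_0\Lambda$ blocks, with $C_0$ independent of $A$. Since $r^n\le1/(A\Lambda)$, choosing $A=\max(1,2C_0)$ permits Equation 17.

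With this choice, the number of blocks has order $\Lambda$ and $\rho^n\asymp\Lambda^{\gamma-1}$. Equation 14 gives $R\ge c\Lambda^\gamma$, completing Proposition 1(b).

**Bounded updates.** Suppose that $|d_k|\le M$, and use the sparse layout. The interval $I_k$ can contain a lag-$n$ pair only if $k-n\in I_k$. This event has probability at most $r^n$. Lemma 2 therefore gives

$$
\big|\mathbb E[\mathbb E_{n,1}d_k-\mathbb E_{n,-1}d_k]\big|\le2Mr^n.
$$

Comparing the means of $X$ under the two laws, we obtain

$$
R\ge K_n-MHr^n\ge c\Big\lfloor\frac H{n+1}\Big\rfloor\rho^n-MHr^n.
$$

If $r<\rho$, choose a fixed $n$ with $Mr^n\le c\rho^n/[4(n+1)]$. The right side is then $\Omega(H)$. This proves Proposition 2(b).

**Deterministic faults.** Use the dense layout with $n=1$, and keep in Equation 11 only the $N$ factors with $\xi_{j+1}=0$. By Lemma 2, the mean of every $d_k$ is independent of $\tau$. The mean of $F$ is $\tau\sum_{j:\xi_{j+1}=0}\kappa_{j,j+1}$. Comparing $\tau=1$ with $\tau=-1$ gives $R\ge cN$, completing Proposition 3(a).

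**Absolute update error.** Use the dense layout under $\mathbb P_0$, with any rule. If $k\ge2$ and $\xi_k=0$, then $d_k$ does not depend on $\sigma_{k-1}$. Hence

$$
\mathbb E_0|f_k-d_k|\ge\mathbb E_0[\sigma_{k-1}(f_k-d_k)]=\mathbb E_0|c_{k-1,k}|\ge c.
$$

Summing over $k$ and averaging over the faults and seed completes Proposition 3(b). $\square$

### B.4 Critical and higher fault rates with positive $\epsilon$

Use the dense layout throughout this subsection, with $p$ fixed and $H$ large.

**The case $r<\beta_1^2$.** Take $n=\lceil\log(2H)/\log(1/r)\rceil$. Then $Hr^n\le1/2$, so Equations 13 and 17 give

$$
R\ge cH^{1-\log\beta_1/\log r}.\tag{18}
$$

**The case $r=\beta_1^2$.** We claim that

$$
R\ge c\sqrt{H\log H}.\tag{19}
$$

We may assume $R\le\sqrt{H\log H}$. Put $\ell=\lceil2\log H/\log(1/r)\rceil$, and let $\mathcal G$ be the event that $|I_k|\le\ell$ for every $k$. Its complement has probability at most $Hr^\ell\le1/H$.

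By Lemma 2 and Equation 12,

$$
\varphi_n(\tau)=\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb E_{n,\tau}X\big]
$$

is a polynomial of degree at most $\ell$, bounded in absolute value by $R$ on $[-1,1]$. Bernstein's inequality states that any such real polynomial has derivative at zero of magnitude at most $\ell R$. Thus

$$
\Big|\sum_j\mathbb E[\mathbf 1_{\mathcal G}\widehat X_{j,j+n}]\Big|=|\varphi_n'(0)|\le\ell R.\tag{20}
$$

Consider $1\le n\le\log H/(4\log(1/\beta_1))$. For each pair, the probability that it is cut and $\mathcal G$ holds is at least $p-1/H\ge p/2$. By Equation 15, the cut pairs contribute at most $-pK_n/2$ to the sum in Equation 20.

For these lags, $K_n\ge cH\beta_1^n\ge cH^{3/4}$, whereas $\ell R=O(\sqrt H\log^{3/2}H)$. The intact pairs must therefore satisfy

$$
\sum_j\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\{(j,j+n)\text{ intact}\}}\widehat X_{j,j+n}\big]\ge cH\beta_1^n.
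$$

By Cauchy–Schwarz, the left side is at most $(Hr^n)^{1/2}\big(\sum_j\mathbb E\widehat X_{j,j+n}^2\big)^{1/2}$. Since $r=\beta_1^2$,

$$
\sum_j\mathbb E\widehat X_{j,j+n}^2\ge cH.
$$

This holds for order $\log H$ distinct lags with the same constant. Summing over them in Equation 15 proves Equation 19.

## C Natural Continuation

### C.1 Lower bounds in Proposition 4

Give every coordinate the same scalar gradient $g_k\in[-1,1]$, independently of $\theta$. These maps are gradients of linear losses. The coordinate average of a rule's output is then a scalar recovery rule.

Let $L_{\mathrm{val}}(\theta)$ be the coordinate average of $\theta$, which is 1-Lipschitz in $\|\cdot\|$. With $d_k$ denoting the averaged output,

$$
L_{\mathrm{val}}(\theta_H^F)-L_{\mathrm{val}}(\theta_H^D)=\eta\sum_{k\le H}(1-\eta\lambda)^{H-k}(d_k-f_k).
$$

When $\eta\lambda\le1/2$, the weights lie in $[e^{-2\lambda T},1]$. Absorb them into $d_k$ and $b_k$. Appendix B uses only the endpoint error and a positive lower bound on the deterministic factors $b_k$, so its arguments still apply.

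Multiplying the bounds on $R$ from Equations 16, 19 and 18 by $\eta$ gives the three lower bounds in Equation 6. The constant-gradient example of Appendix A.4 gives the $\Omega(p)$ bound for REBUILD_M.

### C.2 Upper bounds in Proposition 4

**The rule.** Let $c^D_{jk}$ and $c^F_{jk}$ be the vector coefficients of Equation 2, computed from the recovered and FULL gradients respectively. Use

$$
d_k=\sum_{j\ge1:\ 0\le k-j\le J}c^D_{jk}Y_{jk}.
$$

If $p\le p_0<1-\beta_1^2$, take $J=\infty$ and $s=1-p_0$; the rule is then BOOST_M. If $p\ge1-\beta_1^2$, take $J=\lceil\log(1/\eta)/\log(1/r)\rceil$ and $s=r$. Define

$$
\psi^2=\eta p\sum_{n=1}^J(\beta_1^2/s)^n+\beta_1^{2J},\qquad \beta_1^\infty=0.
$$

Geometric summation shows that $\psi$ has the order in Equation 6 in each regime. It remains to prove $\mathbb E\delta_H^2\le C\psi^2$, where $\delta_h=\max_{k\le h}\|\theta_k^D-\theta_k^F\|$.

**The error along FULL.** Define $\overline d_k$ as $d_k$ with $c^F_{jk}$ in place of $c^D_{jk}$. Let $Z^*$ be the vector whose coordinates are those of $\max_h|\sum_{k\le h}(\overline d_k-f_k)|$, with the maximum taken coordinatewise.

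Since $e_k\ge\epsilon\sqrt a$, the entries of both $c^F_{jk}$ and $c^D_{jk}$ are at most $C\beta_1^{k-j}$ in magnitude. The coefficients $c^F_{jk}$ are deterministic. Apply Lemma 1 to each coordinate, and bound the omitted lags by $CH\beta_1^J$. This gives

$$
\eta^2\,\mathbb E\|Z^*\|^2\le C\psi^2.\tag{21}
$$

**Gradient feedback.** For $j\le k$, we have $\|g_j^D-g_j^F\|\le L\delta_{k-1}$. The reverse triangle inequality for weighted gradient histories gives

$$
\Big\|\sqrt{v_k^D}-\sqrt{v_k^F}\Big\|^2\le a\sum_{j\le k}\beta_2^{k-j}\|g_j^D-g_j^F\|^2\le L^2\delta_{k-1}^2.
$$

The gradients have bounded entries and the denominators are bounded below. Hence $\|c^D_{jk}-c^F_{jk}\|\le C\beta_1^{k-j}\delta_{k-1}$. Put

$$
\Gamma_k=\sum_{j\ge1:\ 0\le k-j\le J}\beta_1^{k-j}Y_{jk},\qquad \Gamma=\eta\sum_{k\le H}\Gamma_k.
$$

Then $\|d_k-\overline d_k\|\le C\Gamma_k\delta_{k-1}$.

For $\eta\lambda\le1$, the weights $(1-\eta\lambda)^{h-k}$ are monotone in $k$ and lie in $[0,1]$. Summation by parts bounds each coordinate of $\sum_{k\le h}(1-\eta\lambda)^{h-k}(\overline d_k-f_k)$ by twice that coordinate of $Z^*$. Therefore

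$$
\delta_h\le2\eta\|Z^*\|+C\eta\sum_{k\le h}\Gamma_k\delta_{k-1}.
$$

The discrete Grönwall inequality gives the pathwise bound

$$
\delta_H\le2\eta\|Z^*\|e^{C\Gamma}.\tag{22}
$$

**Unusually large survival weights.** We have $\mathbb E\Gamma\le\Gamma_*:=T/(1-\beta_1)$, and Lemma 1 gives $\operatorname{Var}\Gamma\le C\psi^2$.

On the event $\Gamma\le2\Gamma_*$, Equations 21 and 22 bound the contribution to $\mathbb E\delta_H^2$ by $C\psi^2$. On its complement, use the coefficient bounds directly:

$$
\delta_H\le\eta\sum_{k\le H}(\|d_k\|+\|f_k\|)\le C(\Gamma+\Gamma_*)\le3C(\Gamma-\mathbb E\Gamma).
$$

This event contributes at most $9C^2\operatorname{Var}\Gamma$. Adding the two contributions gives $\mathbb E\delta_H^2\le C\psi^2$, which completes Proposition 4. $\square$
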